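\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dr}{\psi^{\mathrm{DR}}}

\title{\textbf{A Counting Proof of Coverage for\\
Doubly Robust Adaptive Conformal Inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coverage theorem of Koukorinis
and Silva for \emph{doubly robust adaptive conformal inference} (DR-ACI).
That theorem bounds the time-averaged coverage gap by a mixing term, a
nuisance term and a term of order $T^{-1/2}$. We show that the last term
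suffices. The proof inspects two rounds: the last at which the interval
misses and the last at which it covers. This recovers the pathwise inequality
of Gibbs and Cand\`es, from which both parts of the theorem follow with no
assumption on dependence, moments or nuisance rates. For a fixed learning
rate the gap is $O(1/T)$. An example shows that the proof covers every
learning rate for which the original theorem is true.
\end{abstract}

\noindent\textbf{Keywords:} adaptive conformal inference, pseudo-outcomes,
time series, pathwise coverage

\section{Introduction}\label{sec:intro}

A treatment effect is never observed, so an interval meant to describe it has
to be calibrated against a proxy. DR-ACI \citep{ks2026} takes the doubly
robust pseudo-outcome as the proxy. It fits the nuisance models on separated
blocks of a time series and tunes the interval width by adaptive conformal
inference (ACI). Its main theorem has two parts: long-run coverage, and a
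bound at each horizon on the distance between the average miscoverage
probability and the target $\alpha$.

The second part looks difficult because the scores depend on one another,
both through the time series and through the fitted models. The original
proof passes from estimated to oracle pseudo-outcomes, and then from
dependent to exchangeable scores. These comparisons call for a product-bias
expansion, a coupling inequality and the switch coefficients of
\citet{bp2025}. A deterministic bound for ACI is applied at the end.

Neither comparison is needed. Two facts about the actual run are enough:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item \textbf{The level is a count.} The ACI level $\alpha_t$ is an affine
function of $t$ and of the number of earlier misses.
\item \textbf{Each round restricts the level.} A miss is possible only if
$\alpha_t\ge0$, and a hit only if $\alpha_t\le1$.
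\end{enumerate}
At the last miss these facts bound the total number of misses. At the last
hit they bound the total number of hits. Both bounds are nonrandom, so they
also hold in expectation.

\begin{tcolorbox}[colback=gray!5,colframe=gray!75,title={Scope of the Result}]
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Procedure:} Algorithm~1 of \citet{ks2026} and its
variance-standardised version, with any blocks, guard bands and learners.
\item \textbf{Proved:} Both parts of their main theorem, with fewer
hypotheses and a smaller bound. No outside result is used.
\item \textbf{Not addressed:} Their auxiliary lemmas on mixing and bias,
interval width, and coverage of the latent treatment effect.
\end{itemize}
\end{tcolorbox}

\paragraph{Related work.}
The closest work is \citet[Lemma~4.1 and Proposition~4.1]{gc2021}. The
pathwise inequality below is theirs up to constants, as is the idea of
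summing the update. They first show by contradiction that $\alpha_t$ stays in
$[-\gamma,1+\gamma]$ at all times, where $\gamma$ is the learning rate, and
then telescope. We avoid that first step by looking at a last occurrence, a
standard device familiar from bounds on the number of pulls of a bandit arm.
\citet{sl2024} point out that the ACI guarantee uses only the full and empty
prediction sets, and \citet{gbm2026} use these sets to enforce prescribed
error counts. For a panel method, \citet{tg2026} bound average miscoverage
probabilities by telescoping; the asymmetric constants in \eqref{eq:path}
already appear in their bounds. \citet{ks2026} themselves deduce the first
part of their theorem from the Gibbs--Cand\`es inequality. Our main point is
that this inequality also gives the whole of the second part. We know of no
earlier account that says so.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em,itemsep=1pt]
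\item \emph{Main result:} The DR-ACI coverage theorem without its mixing and
nuisance terms (Theorem~\ref{thm:main}), from one counting step
(Lemma~\ref{lem:count}).
\item An example showing that our reading of the learning rate and of the
quantile does not weaken the original claim (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Setup and Coverage Targets}\label{sec:setup}

\subsection{Data and Pseudo-Outcomes}

The data are $(X_t,W_t,Y_t)$ for $t=1,\dots,T$, with covariates $X_t$,
treatment $W_t\in\{0,1\}$ and real outcome $Y_t=Y_t(W_t)$. Let $\hat e$,
$\hat\mu_w$ and $\hat\tau$ be estimates of the propensity score $e$, the
outcome regressions $\mu_w$ and the conditional average treatment effect
$\tau$. The pseudo-outcome and its score are
\begin{align*}
\dr_t&=\hat\mu_1(X_t)-\hat\mu_0(X_t)
 +\frac{W_t\,(Y_t-\hat\mu_1(X_t))}{\hat e(X_t)}
 -\frac{(1-W_t)(Y_t-\hat\mu_0(X_t))}{1-\hat e(X_t)},\\
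s_t&=\bigl|\dr_t-\hat\tau(X_t)\bigr|.
\end{align*}
We need only that $\dr_t$ and $\hat\tau(X_t)$ are real-valued random
variables, so that the algorithm is defined.

\subsection{Coverage Targets}\label{sec:targets}

Fix $\alpha\in(0,1)$, and let $\hat C_t$ be the intervals of
Section~\ref{sec:method}. \citet[Section~4.1]{ks2026} make three
assumptions. The process is stationary and $\beta$-mixing with
$\beta(k)\le C_\beta k^{-r}$ for some $r>1$ (their A4). The $L^2$ nuisance
errors are $O_p(T^{-\zeta_e})$ and $O_p(T^{-\zeta_\mu})$ with
$\zeta_e+\zeta_\mu>1/2$ (A5). Finally, $\E|\dr_t|^{2+\delta}<\infty$ for some
$\delta>0$ (A6). The two conclusions are
\begin{equation}\label{eq:ks1}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\ind\{\dr_t\in\hat C_t\}\ge1-\alpha
\quad\text{a.s.},
\end{equation}
and, for every $T\ge1$ and guard band size $g$,
\begin{equation}\label{eq:ks2}
\begin{split}
\Bigl|\frac1T\sum_{t=1}^T\Prob(\dr_t\notin\hat C_t)-\alpha\Bigr|
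\le{}&\min_{\ell\ge0}\Bigl\{\frac{\ell}{T}+2\beta(\ell)\Bigr\}
 +\|\hat e-e\|_2\,\|\hat\mu-\mu\|_2\\
&+O\bigl(\beta(g)^{\delta/(2+\delta)}\bigr)+O(T^{-1/2}).
\end{split}
\end{equation}
Their statement adds that for $g=T^{1/(r+1)}$ one has $\beta(g)=o(T^{-1/2})$,
and that the last term then absorbs the guard band remainder.

\section{The DR-ACI Method}\label{sec:method}

\subsection{Algorithm}

The sample is cut into $K$ consecutive blocks. The pseudo-outcomes in a block
use nuisance models fitted without that block and without the $g$
observations on either side of it. Calibration starts from $\alpha_1=\alpha$
and, for $t=1,\dots,T$, sets
\begin{align}
\hat q_t&=\mathrm{Quantile}_{1-\alpha_t}(s_1,\dots,s_{t-1}),\qquad
\hat C_t=\{y\in\R:|y-\hat\tau(X_t)|\le\hat q_t\},\notag\\
\alpha_{t+1}&=\alpha_t+\gamma\bigl(\alpha-\ind\{\dr_t\notin\hat C_t\}\bigr).
\label{eq:update}
\end{align}

\textbf{Quantile.} As usual,
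\[
\mathrm{Quantile}_p(s_1,\dots,s_n)
=\inf\bigl\{x\in\R:\#\{i\le n:s_i\le x\}\ge pn\bigr\},
\]
which is $+\infty$ for $p>1$ and $-\infty$ for $p\le0$. Hence
\begin{equation}\label{eq:boundary}
\alpha_t<0\ \Longrightarrow\ \hat C_t=\R,\qquad\qquad
\alpha_t>1\ \Longrightarrow\ \hat C_t=\varnothing .
\end{equation}
This is the convention of \citet{gc2021}, on which the original proof relies
when it applies their bound to arbitrary scores. At $t=1$ there are no past
scores, and $\hat C_1$ may be any interval; \eqref{eq:boundary} is then
vacuous.

\textbf{Learning rate.} The rate $\gamma>0$ is constant within a run and may
depend on $T$. \citet{ks2026} use a fixed $\gamma$ in their experiments and
take $\gamma\asymp T^{-1/2}$ in their proof. Both choices satisfy
\begin{equation}\label{eq:rate}
\gamma\ge c\,T^{-1/2}\quad\text{for all $T\ge1$ and some constant $c>0$.}
\end{equation}

\subsection{Variance-Standardised Version}

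VS-DR-ACI divides $s_t$ by a scale estimate
$\hat\sigma_\xi(X_t)\in(0,\infty)$ and multiplies the half-width by the same
number. Both \eqref{eq:update} and \eqref{eq:boundary} remain true. The proof
uses no other property of either method.

\section{Theory}\label{sec:theory}

\subsection{Main Result}

\begin{theorem}[Coverage of DR-ACI]\label{thm:main}
Take any law for the data, any fitted functions, and any $K$ and $g$. For
every $T\ge1$ and $\gamma>0$, DR-ACI and VS-DR-ACI satisfy, on every sample
path,
\begin{equation}\label{eq:path}
-\frac{1-\alpha+\gamma\alpha}{\gamma T}
\;\le\;\frac1T\sum_{t=1}^T\ind\{\dr_t\notin\hat C_t\}-\alpha
\;\le\;\frac{\alpha+\gamma(1-\alpha)}{\gamma T}.
\end{equation}
For learning rates satisfying \eqref{eq:rate}, the following hold.

\emph{(i) Long-run coverage.} On every sample path,
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\ind\{\dr_t\in\hat C_t\}=1-\alpha .
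\]

\emph{(ii) Coverage gap.} For every $T\ge1$,
\begin{equation}\label{eq:gap}
\Bigl|\frac1T\sum_{t=1}^T\Prob(\dr_t\notin\hat C_t)-\alpha\Bigr|
\le\frac1{\gamma T}+\frac1T\le\frac{1+1/c}{\sqrt T}.
\end{equation}
In particular, \eqref{eq:ks1} and \eqref{eq:ks2} hold.
\end{theorem}

\begin{remark}[Strong dependence]
\citet{ks2026} note that at autocorrelation $0.99$ their bound allows
coverage as low as $67\%$, while they observe $90\%$. They leave a tighter
bound open. At their settings $\alpha=0.1$, $\gamma=0.005$ and $T=2000$,
inequality \eqref{eq:path} permits at most $220$ misses. Coverage is
therefore at least $89\%$ on every path, however strong the dependence.
\end{remark}

The next statement is not used in the proof of Theorem~\ref{thm:main}. It
concerns the two details that the original theorem leaves implicit, and is
proved in Appendix~\ref{app:sharp}.

\begin{proposition}[Learning rate and quantile]\label{prop:sharp}
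There is an i.i.d.\ model with exact nuisance estimates, satisfying all the
assumptions of \citet{ks2026}, in which:
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=2.2em,itemsep=1pt]
\item the bound \eqref{eq:ks2} holds only if $\gamma$ satisfies
\eqref{eq:rate};
\item if $\hat q_t$ is instead clipped to the range of the past scores, then
\eqref{eq:ks2} fails for every choice of $\gamma$.
\end{enumerate}
\end{proposition}

\subsection{Lemma 1: The Last Miss and the Last Hit}

Call round $t$ a \emph{miss} if $\dr_t\notin\hat C_t$, and a \emph{hit}
otherwise. Let $M_t$ and $H_t=t-M_t$ count the misses and hits in rounds
$1,\dots,t$, with $M_0=H_0=0$.

\begin{lemma}[Counting bound]\label{lem:count}
Put $n_t=t-1+1/\gamma$. On every sample path,
\[
M_T\le1+\alpha\,n_T\qquad\text{and}\qquad H_T\le1+(1-\alpha)\,n_T .
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:update} gives the first identity below, and subtracting it
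from $1/\gamma$ gives the second:
\begin{equation}\label{eq:count}
\frac{\alpha_t}{\gamma}=\alpha\,n_t-M_{t-1},\qquad\qquad
\frac{1-\alpha_t}{\gamma}=(1-\alpha)\,n_t-H_{t-1}.
\end{equation}
Each claimed bound is trivial if its count is zero. If $t\le T$ is the last
miss, then $\hat C_t\ne\R$, so $\alpha_t\ge0$ by \eqref{eq:boundary}, and
\[
M_T-1=M_{t-1}\le\alpha\,n_t\le\alpha\,n_T .
\]
If $t\le T$ is the last hit, then $\hat C_t\ne\varnothing$, so
$1-\alpha_t\ge0$, and
\[
H_T-1=H_{t-1}\le(1-\alpha)\,n_t\le(1-\alpha)\,n_T . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:count} gives
\[
M_T-\alpha T\le\frac\alpha\gamma+1-\alpha,\qquad
\alpha T-M_T=H_T-(1-\alpha)T\le\frac{1-\alpha}\gamma+\alpha .
\]
Dividing by $T$ yields \eqref{eq:path}. Under \eqref{eq:rate} it follows that
\[
\Bigl|\frac{M_T}{T}-\alpha\Bigr|\le\frac1{\gamma T}+\frac1T
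\le\frac{1+1/c}{\sqrt T}.
\]

\textbf{Part (i)} follows by letting $T\to\infty$. The bound holds for each
$T$ on every path, so refitting the models as $T$ grows causes no difficulty.

\textbf{Part (ii)} follows by taking expectations, since
$\E M_T=\sum_{t=1}^T\Prob(\dr_t\notin\hat C_t)$.

Part (i) implies \eqref{eq:ks1}. Part (ii) bounds the left side of
\eqref{eq:ks2} by its $O(T^{-1/2})$ term alone. The other terms are
nonnegative for every value of the fitted functions, so \eqref{eq:ks2}
holds.
\end{proof}

The closing clause of the original statement is also covered. Under A4,
$g\ge T^{1/(r+1)}$ gives $\beta(g)\le C_\beta T^{-r/(r+1)}=o(T^{-1/2})$
because $r>1$. Moreover, \eqref{eq:gap} has no guard band remainder for any
$g$.

\section{Discussion}\label{sec:discussion}

\subsection{Limitations}

\textbf{Averaged coverage.} Like the original theorem,
Theorem~\ref{thm:main} concerns pseudo-outcomes and averages over time. It
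does not control coverage at a given round, interval width, or the frequency
of full and empty intervals. Mixing and nuisance accuracy remain relevant to
those questions and to the causal meaning of the intervals.

\textbf{Floored levels.} The simulations in
\citet[Section~5.8]{ks2026} mention a floor on $\alpha_t$. A floor changes
\eqref{eq:update} and is not part of their Algorithm~1, which is the subject
of their theorem and of ours. Runs that use one need not obey
\eqref{eq:path}.

\subsection{Summary}

The coverage theorem for DR-ACI is a consequence of its calibration step
alone. The last miss limits the number of misses, and the last hit limits the
number of hits. The average coverage gap is therefore at most
$1/(\gamma T)+1/T$, with no contribution from temporal dependence or nuisance
estimation.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $X_t=0$, let $W_t$ be i.i.d.\ Bernoulli$(1/2)$, and let
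$Y_t(0)=Y_t(1)=u_t$, where the $u_t$ are i.i.d.\ uniform signs independent of
the treatments. Use the true functions as estimates: $\hat e=1/2$ and
$\hat\mu_0=\hat\mu_1=\hat\tau=0$. Unconfoundedness and overlap hold, all
estimation errors and mixing coefficients vanish, and $\dr_t=2(2W_t-1)u_t$ is
bounded. All the original assumptions are thus met, and the right side of
\eqref{eq:ks2} is $O(T^{-1/2})$. Every score equals $2$.

\textbf{Part (i).} A round $t\ge2$ is a miss exactly when $\alpha_t\ge1$. If
there is no such round, then $M_T\le1$. Otherwise let $t\le T$ be the last
one. By \eqref{eq:count},
\[
M_T-1=M_{t-1}\le\alpha\,n_t-\frac1\gamma\le\alpha T-\frac{1-\alpha}{\gamma}.
\]
In both cases,
\[
\alpha-\frac{M_T}{T}\ge\min\Bigl\{\alpha,\frac{1-\alpha}{\gamma T}\Bigr\}
-\frac1T ,
\]
and the same holds with $\E M_T$ in place of $M_T$. If \eqref{eq:ks2} holds,
this minimum is at most $CT^{-1/2}$ for some constant $C>0$. For all large
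$T$ it is then less than $\alpha$, which forces
$\gamma\ge(1-\alpha)C^{-1}T^{-1/2}$. Reducing the constant to accommodate the
finitely many remaining $T$ gives \eqref{eq:rate}.

\textbf{Part (ii).} With clipping, $\hat q_t=2$ for all $t\ge2$, so
$M_T\le1$. The left side of \eqref{eq:ks2} is at least $\alpha-1/T$, while
the right side tends to zero. \qed

\begin{thebibliography}{9}

\bibitem[Barber and Pananjady(2025)]{bp2025}
R.~F. Barber and A.~Pananjady.
Predictive inference for time series: why is split conformal effective
despite temporal dependence? arXiv:2510.02471, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gc2021}
I.~Gibbs and E.~J. Cand\`es.
Adaptive conformal inference under distribution shift.
In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2106.00170.

\bibitem[Gui et~al.(2026)]{gbm2026}
Y.~Gui, R.~F. Barber and C.~Ma.
The cost of enforcing long-run coverage: a phase transition in online
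conformal prediction. arXiv:2611.21542, 2026.

\bibitem[Hallberg Szabadv\'ary and L\"ofstr\"om(2024)]{sl2024}
J.~Hallberg Szabadv\'ary and T.~L\"ofstr\"om.
Beyond conformal predictors: adaptive conformal inference with confidence
predictors. arXiv:2409.15548, 2024.

\bibitem[Koukorinis and Silva(2026)]{ks2026}
A.~Koukorinis and R.~Silva.
Doubly robust adaptive conformal inference for causal effects under temporal
dependence. arXiv:2606.30500, 2026.

\bibitem[Tu and Giesecke(2026)]{tg2026}
D.~Tu and K.~Giesecke.
Online conformal prediction for non-exchangeable panel data.
arXiv:2605.17705, 2026.

\end{thebibliography}

\end{document}
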